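# Web Communities in Weighted Graphs: Sharp Thresholds with Given Sources or Many Parts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flake, Tarjan and Tsioutsiouliklis proved that it is NP-complete to partition a weighted graph into $k$ Web communities, in which every node keeps more than half of its edge weight. We show how far this theorem can be strengthened. For every fixed $k\ge2$, even when such a partition exists, it is NP-hard to find $k$ parts in which every node keeps more than $1/k$ of its weight. For every fixed $k\ge1000$, we attain $1/k$ in polynomial time under the same promise. We also settle, for every fixed $k\ge2$, the version in which each part has a given source that is exempt from the requirement. If all other nodes can keep a fraction $p<1$, then one can efficiently guarantee them $\max\{1/k,\min\{2p-1,p/2\}\}$, and guaranteeing any larger constant is NP-hard.

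## 1 Introduction

A clustering can be good on average and still misplace individual nodes. A stricter goal is that every node should have much of its edge weight inside its own cluster. The Web communities of Flake, Lawrence and Giles [12] express this goal: each member is tied more strongly to the community than to the rest of the graph.

Flake, Tarjan and Tsioutsiouliklis [13] proved two complementary facts about this notion. Minimum cuts give clusters in which every node except one, the source, has the required property. Their cut clustering algorithm, however, chooses the sources and their number itself. In contrast, partitioning a graph into a prescribed number $k$ of Web communities is NP-complete. That proof encodes an exact equality between two sums, so it does not exclude an algorithm that gives every node 49% of its weight.

In this paper we determine how much must be given up. A trivial procedure grows $k$ given sets into a partition in which every added node keeps $1/k$ of its weight. We show that a promised partition into Web communities does not help an efficient algorithm to beat this fraction, unless P = NP. When the sources are given, we find the exact threshold for every $k$ and every strength $p<1$ of the promise. It follows that the optimal approximation ratio with sources is $\max\{2,(k+1)/2\}$. When no node is exempt, even reaching $1/k$ takes work, and we do so with a spectral algorithm for every fixed $k\ge1000$.

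Section 2 fixes notation. Section 3 reviews earlier work and proves the threshold with given sources. Section 4 treats the original problem, without sources. Section 5 summarizes the results and their limits. The appendix proves one auxiliary hardness result.

## 2 Basic Definitions and Notation

### 2.1 Communities

A graph $G(V,E)$ is undirected and has $n$ nodes, positive integer edge weights $w$, no loops and no isolated nodes. For any $A,B\subseteq V$, let

$$c(A,B)=\sum_{u\in A}\sum_{v\in B}w(u,v).$$

Thus $c(S,S)$ counts each edge inside $S$ twice. We write $d(v)=c(v,V)$ and $d(S)=c(S,V)$.

A node $v\in S$ *keeps* the fraction $c(v,S)/d(v)$ in $S$. A non-empty set is a *$p$-community* if each of its nodes keeps at least $p$. It is a *Web community* if each keeps more than $1/2$.

### 2.2 Partitions and Sources

A *$k$-partition* divides $V$ into non-empty parts $V_1,\dots,V_k$. We also view it as a coloring $\chi:V\to[k]=\{1,\dots,k\}$. Its *value* is the smallest fraction that any node keeps in its part.

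Given distinct *sources* $s_1,\dots,s_k$, with $k<n$, a $k$-partition is *rooted* if $s_i\in V_i$ for all $i$. Its *rooted value* is the smallest fraction kept by a node that is not a source.

The number $k$ is a constant throughout. All of our hard instances have weights bounded by a polynomial in $n$. Our algorithms accept weights written in binary.

## 3 Communities with Given Sources

### 3.1 Background and Related Work

A minimum cut between two sources has rooted value at least $1/2$, by the argument of [13, Lemma 3.1]. Theorems 3.2 and 6.1 of [13] give the NP-completeness of exact partition into communities.

For unweighted graphs, the exact problem is known as satisfactory partition. Bazgan, Tuza and Vanderpooten proved it NP-complete and studied its $k$-part variants [6]. Their approximation results [7] count the satisfied nodes of a bisection.

Closest to our objective is the degree ratio of Bouquet, Delbot and Picouleau [8], defined for two parts of an unweighted graph. Through matching cuts in 4-regular graphs, their results give a gap of $3/4$ versus $1/2$ in our measure. They suggest $k\ge3$ for further study. Stiebitz [23] and Ban [4] give conditions under which good 2-partitions exist.

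Rooted partitions correspond to the soft happy colorings of [22, 24], where the aim is to maximize the number of nodes that reach a given fraction. Charikar, Gupta and Schwartz [9] minimize the largest absolute cut weight at a node of a multiway cut. For our objective, we know of no earlier hardness factor that grows with $k$, and of no matching upper and lower bounds.

### 3.2 The Threshold

Define

$$\tau_k(p)=\max\Big\{\frac1k,\ \min\Big\{2p-1,\ \frac p2\Big\}\Big\}.$$

**Theorem 3.1** *Fix $k\ge2$ and rationals $0<q\le p<1$.*

*(a) If $q\le\tau_k(p)$, a polynomial-time algorithm finds a rooted partition of rooted value at least $q$ whenever one of rooted value at least $p$ exists.*

*(b) If $q>\tau_k(p)$, it is NP-hard to distinguish instances whose best rooted value is at least $p$ from those whose best rooted value is less than $q$.*

For $k=2$ the threshold is always $1/2$, so the guarantee of a minimum cut is optimal. For $k\ge3$ there are three ranges.

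| Promise | Threshold |
|---|---|
| $p\le\frac12+\frac1{2k}$ | $1/k$ |
| $\frac12+\frac1{2k}\le p\le\frac23$ | $2p-1$ |
| $\frac23\le p<1$ | $p/2$ |

We prove the theorem through a sequence of lemmas, beginning with the two algorithms. The first is the $k$-part form of a standard extension step [4, 23]. The second is a threshold contagion process, as in [18].

**Lemma 3.2** *Any $k$ disjoint non-empty sets $S_1,\dots,S_k$ can be extended in polynomial time to a $k$-partition in which every added node keeps at least $1/k$.*

**Proof.** For $i=1,\dots,k-1$ in turn, add unassigned nodes $v$ with $c(v,S_i)\ge d(v)/k$ to $S_i$ for as long as possible. Put all remaining nodes in $S_k$. Each remaining node $v$ has weight less than $d(v)/k$ to each of the first $k-1$ parts, and hence more than $d(v)/k$ to the last. ■

**Lemma 3.3** *Let $1/2\le p\le1$. If a rooted partition of rooted value at least $p$ exists, then one of rooted value at least $\varphi(p)=\min\{2p-1,p/2\}$ can be found in polynomial time.*

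**Proof.** Let $B_1,\dots,B_k$ be the promised partition, and put $\theta=\max\{1-p,p/2\}$. Start from $S_i=\{s_i\}$. While some unassigned $v$ has $c(v,S_i)>\theta d(v)$ for some $i$, add it to that $S_i$. Each added node keeps more than $\theta\ge\varphi(p)$.

The inclusions $S_i\subseteq B_i$ hold throughout, because a non-source $v\notin B_i$ has $c(v,B_i)\le(1-p)d(v)\le\theta d(v)$.

Let $R$ be the final set of unassigned nodes. Then $B_i-S_i\subseteq R$, so every $v\in R\cap B_i$ satisfies

$$c(v,R)\ge c(v,B_i)-c(v,S_i)\ge(p-\theta)d(v)=\varphi(p)d(v).$$

Add all of $R$ to $S_1$. ■

### 3.3 Hardness above $1/k$ and $2p-1$

The next lemma is our main construction. It applies both with and without sources.

**Lemma 3.4** *Fix $k\ge2$ and rationals $p,r\in(0,1)$ with $r\ge1/k$ and $r>2p-1$. For graphs with $k$ sources, it is NP-hard to distinguish the following cases.*

- *Yes: there is a rooted partition in which every node, including the sources, keeps at least $p$.*
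- *No: in every $k$-partition, rooted or not, some non-source keeps at most $r$.*

We build, for each color, a set of nodes that are all meant to have that color. An unsatisfiable instance forces colors to leak between these sets. Repeating the construction doubles the number of colors that must meet in one set, until some node has neighbors of all $k$ colors.

**Proof.** We reduce from the NP-complete problem of 2-coloring a family of $m$ triples so that no triple is monochromatic [17].

*The nodes.* A *gate* is a new node adjacent to two earlier nodes, its *inputs*. Given two nodes $x,y$, a *block* on $(x,y)$ consists of the following gates.

1. For every element $e$, there is a gate $g_e$ with inputs $x,y$.
2. For every triple $\{e,e',e''\}$, there are two copies of a two-gate chain. The first gate has inputs $g_e,g_{e'}$. The second has the first gate and $g_{e''}$ as inputs. The two second gates are the *left output* and *right output* of the triple.

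Start with the sources and put $N_i=\{s_i\}$. Perform $\lceil\log_2k\rceil$ rounds. In each round, build a new block on $(x,y)$ for all $i<j$, $x\in N_i$ and $y\in N_j$. At the end of the round, add the left outputs of that block to $N_i$ and its right outputs to $N_j$.

After the last round, for each $i$ and each $k$-element subset of $N_i$, add a *checker* node adjacent to exactly that subset. Finally, attach to every source and every gate a private node of degree one. As in the appendix of [13], we call it a *satellite*.

A round increases $\nu=\sum_i|N_i|$ to at most $\nu+m\nu^2$. Since $k$ is fixed, the total number $n$ of nodes is polynomial.

*The weights.* Choose rationals $\beta,\delta>0$ with

$$\beta+\delta\le r,\qquad \frac{1+\beta}{2}\ge p(1+\delta). \tag{1}$$

This is possible because $r>\max\{0,2p-1\}$.

Sources have level $0$. In round $t$, the element gates, first gates and outputs have levels $3t-2$, $3t-1$ and $3t$, respectively. Checkers have level $h=3\lceil\log_2k\rceil+1$. Put $W_\ell=\Lambda^{h-\ell}$, where $\Lambda=O(n)$ is at least $n/\delta$ and is divisible by twice the denominator of $\beta$.

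- A source has weight $W_0$ to its satellite.
- A gate of level $\ell$ has weight $\beta W_\ell$ to its satellite and $(1-\beta)W_\ell/2$ to each input.
- A checker has weight $1$ to each neighbor.

These weights are polynomially bounded integers. The edges from a source or gate of level $\ell$ to nodes of higher level weigh at most $nW_{\ell+1}\le\delta W_\ell$ in total.

*A proper 2-coloring gives the Yes case.* We color the graph round by round so that all of $N_i$ has color $i$ and each gate agrees with at least one input.

In a block on $x\in N_i$ and $y\in N_j$, color the element gates with $i$ and $j$ according to the proper coloring. Every triple contains both colors. Its left chain can therefore carry color $i$ to the output, and its right chain can carry color $j$.

Satellites and checkers take the color of their neighbors and keep everything. A gate keeps at least $(1+\beta)/(2(1+\delta))$, and a source keeps at least $1/(1+\delta)$. Both fractions are at least $p$ by (1).

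*The absence of a proper 2-coloring gives the No case.* Suppose that in some $k$-partition $\chi$ every non-source keeps more than $r$.

A gate that disagrees with both inputs keeps at most $\beta+\delta\le r$. So each gate agrees with an input. Each satellite and each checker also agrees with a neighbor. Following these agreements down the levels shows that every part contains a source. The sources therefore have all $k$ colors.

Consider a block on $(x,y)$. Its element gates use only the colors $\chi(x)$ and $\chi(y)$, so some triple is monochromatic. Both outputs of that triple have its color. Hence

$$\text{some left output has color }\chi(y),\ \text{ or some right output has color }\chi(x). \tag{2}$$

Let $C_i^t$ be the set of colors on $N_i$ after round $t$. These sets only grow with $t$. We claim that for $i<j$,

$$C_i^t\cup C_j^t\subseteq C_i^{t+1}\quad\text{or}\quad C_i^t\cup C_j^t\subseteq C_j^{t+1}. \tag{3}$$

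Otherwise, after round $t$ there are $y\in N_j$ with $\chi(y)\notin C_i^{t+1}$ and $x\in N_i$ with $\chi(x)\notin C_j^{t+1}$. The block built on $(x,y)$ in round $t+1$ then contradicts (2).

It follows by induction that every set of at most $2^t$ colors is contained in some $C_i^t$. For $t=0$ this holds because the sources have all colors. For the inductive step, split the set into two halves, contained in $C_i^t$ and $C_j^t$, and apply (3) if $i\ne j$.

After the last round, some $N_i$ thus contains all $k$ colors. Some checker has exactly one neighbor of each color. It keeps exactly $1/k\le r$, a contradiction. ■

### 3.4 Hardness above $p/2$

When $p>2/3$ we need a different construction. A *$t$-rule* is a tuple $(x;y_1,\dots,y_t)$ of variables, with repetitions allowed. A coloring $\chi$ *obeys* the rule if $\chi(y_i)\ne\chi(x)$ for at most one index $i$. It *breaks* the rule if

$$\chi(y_1)=\dots=\chi(y_t)\ne\chi(x).$$

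Two variables $s_1,s_2$ are distinguished, and we consider only colorings with $\chi(s_1)=1$ and $\chi(s_2)=2$.

**Lemma 3.5** *Fix $k,t\ge2$. It is NP-hard to distinguish systems of $t$-rules in which some coloring with colors $1,2$ obeys every rule from systems in which every coloring with $k$ colors breaks some rule.*

**Proof.** See the appendix. ■

**Lemma 3.6** *The conclusion of Theorem 3.1(b) holds when $p>2/3$ and $q>\max\{1/k,p/2\}$.*

**Proof.** If $k=2$, put $a=1/2$. Otherwise choose a rational $a$ with $p/2<a<\min\{q,1/2\}$. In both cases,

$$p<2a,\qquad 0\le1-2a<a<q.$$

Choose $t\ge2$ with $2a-a/t\ge p$, and take a system from Lemma 3.5.

Create a node for each variable, and further nodes $s_3,\dots,s_k$. For each rule $(x;y_1,\dots,y_t)$ and each $j\in[k]$, create a checker. It has weight $a$ to $x$, weight $a/t$ to each $y_i$, and weight $1-2a$ to $s_j$. Merge parallel edges and omit edges of weight zero.

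If there are $M$ checkers, give every other node a satellite with edge weight $M/(1-p)$. Multiplying all weights by a constant makes them integers.

Suppose a coloring obeys every rule. Give $s_j$ color $j$, each satellite the color of its neighbor, and each checker the color of its variable $x$. A checker keeps at least $2a-a/t\ge p$. Every other node keeps at least $1/(2-p)\ge p$.

Suppose instead that every coloring breaks a rule. Take any rooted partition and a rule that it breaks. If $k\ge3$, choose $j$ different from $\chi(x)$ and $\chi(y_1)$. The corresponding checker has weights $a$, $a$ and $1-2a$ in three different parts. If $k=2$, a checker of this rule has weight $a$ in each part. Either way, it keeps at most $a<q$. ■

**Proof of Theorem 3.1.** Part (a) follows from Lemma 3.2, applied to the sets $\{s_i\}$, and Lemma 3.3.

For part (b) with $p\le2/3$, we have $\tau_k(p)=\max\{1/k,2p-1\}$. Apply Lemma 3.4 with $\tau_k(p)<r<q$. For $p>2/3$, apply Lemma 3.6. ■

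**Corollary 3.7** *For fixed $k\ge2$, the best rooted value can be approximated within the factor $\max\{2,(k+1)/2\}$ in polynomial time. Every smaller constant factor is NP-hard.*

**Proof.** Let $p^*$ be the optimum and let $\Delta=\max_vd(v)$. A run of the algorithm of Lemma 3.3 that fails to reach $\varphi(p)$ certifies that $p>p^*$. Binary search on $[1/2,1]$ therefore finds a successful run with $p>p^*-1/(4\Delta^2)$.

The rooted value of that run exceeds $\varphi(p^*)-1/(2\Delta^2)$. It is a fraction with denominator at most $\Delta$, while $\varphi(p^*)$ has denominator at most $2\Delta$. So it is at least $\varphi(p^*)$. Together with Lemma 3.2, we attain $\tau_k(p^*)$.

If $p^*\le(k+1)/(2k)$, the ratio is at most $kp^*\le(k+1)/2$. Otherwise it is at most $\max\{2,p^*/(2p^*-1)\}\le\max\{2,(k+1)/2\}$.

For hardness, apply Theorem 3.1(b) with $q$ close to $1/k$. Take $p=(k+1)/(2k)$ if $k\ge3$, and take $p$ close to $1$ if $k=2$. ■

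## 4 Communities without Sources

We return to the problem of [13, Theorem 3.2], in which no node is exempt.

**Theorem 4.1** *Fix $k\ge2$.*

*(a) For every rational $p$ with $\frac12<p<\frac12+\frac1{2k}$, it is NP-hard to distinguish graphs having a $k$-partition of value at least $p$ from graphs in which every $k$-partition has value at most $1/k$.*

*(b) Let $q=1/k$ if $k\ge1000$, and $q=1/(50k)$ otherwise. A deterministic polynomial-time algorithm finds a $k$-partition of value at least $q$ whenever one of value at least $1/2$ exists.*

For $k\ge1000$ there is no gap between the two parts. Given a graph that splits into $k$ Web communities, we can reach $1/k$, and exceeding it by any amount is NP-hard.

For the rest of this section, $q$ is as in (b). The first lemma is the familiar peeling argument. It lets us work with averages.

**Lemma 4.2** *A non-empty set $S$ with $c(S,S)\ge2q\,d(S)$ contains a $q$-community, which can be found in polynomial time.*

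**Proof.** Repeatedly delete a node $v$ with $c(v,S)<q\,d(v)$. Each deletion strictly increases $c(S,S)-2q\,d(S)$. This quantity starts non-negative and is zero for the empty set, so the process stops at a non-empty set. ■

Call a set as in Lemma 4.2 *dense*. We need $k$ disjoint dense sets. We distinguish two cases according to the number of large eigenvalues, a strategy due to Arora, Barak and Steurer [1]; see also Kolla [15].

Let $f_1,\dots,f_n$ be eigenfunctions of the matrix $(w(u,v)/d(u))$, orthonormal under $\langle f,g\rangle=\sum_vd(v)f(v)g(v)$. Their eigenvalues $\lambda_j$ lie in $[-1,1]$, and

$$d(S)=\sum_j\langle1_S,f_j\rangle^2,\qquad c(S,S)=\sum_j\lambda_j\langle1_S,f_j\rangle^2. \tag{4}$$

Put $\eta=3/10$ and $J=\{j:|\lambda_j|>\eta\}$.

We describe the algorithm with exact eigenfunctions. The final inequalities in both cases have constant slack, so it is enough to compute the spectral decomposition to polynomially many bits.

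### 4.1 Few Large Eigenvalues

**Lemma 4.3** *Fix $K$. If $|J|<2K$ and $G$ has a $k$-partition of value at least $1/2$, then $k$ disjoint dense sets can be found in polynomial time.*

**Proof.** Let $P(S)$ and $Q(S)$ be the two sums in (4), respectively, restricted to $j\in J$. Define

$$H(S)=Q(S)-\eta\,(d(S)-P(S)).$$

By (4),

$$H(S)\le c(S,S)\le Q(S)+\eta\,(d(S)-P(S)). \tag{5}$$

Let $B_1,\dots,B_k$ be the promised parts, and let $B$ be one of them. We have $c(B,B)\ge d(B)/2$ and $Q(B)\le P(B)$. So (5) gives $P(B)\ge\frac27d(B)$, and then

$$H(B)\ge\tfrac12d(B)-2\eta\cdot\tfrac57d(B)=\tfrac1{14}d(B). \tag{6}$$

It remains to find disjoint sets on which $H$ and $d$ are nearly the same as on the $B_i$.

Try all choices of the numbers $D_i=\max_{v\in B_i}d(v)$; there are at most $n^k$. Allow $v$ to enter $S_i$ only if $d(v)\le D_i$. In that case it contributes to $S_i$ the vector

$$\left(\frac{d(v)}{D_i},\ \Big(\frac{d(v)f_j(v)}{\sqrt{D_i}}\Big)_{j\in J}\right).$$

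All coordinates lie in $[-1,1]$, since $d(v)f_j(v)^2\le1$. Round each coordinate to the nearest multiple of $\epsilon/n$, where $\epsilon=1/(100(4|J|+1))$.

Process the nodes one at a time, putting each in one $S_i$ or in none. The *state* is the list of the $k$ sums of rounded vectors. There are $O(n^2/\epsilon)^{k(|J|+1)}$ states. Dynamic programming therefore finds, in polynomial time, one family of disjoint sets for every reachable final state.

For the correct $D_i$, consider the family with the same state as $B_1,\dots,B_k$. Since $D_i\le d(B_i)$, it satisfies

$$|d(S_i)-d(B_i)|\le\epsilon\,d(B_i),\qquad |\langle1_{S_i}-1_{B_i},f_j\rangle|\le\epsilon\sqrt{d(B_i)}\quad(j\in J).$$

In particular, $S_i$ is non-empty. Passing from $B_i$ to $S_i$ changes each squared inner product by at most $3\epsilon\,d(B_i)$. Its coefficient in $H$ is $\lambda_j+\eta$, of absolute value at most $1.3$. By (6),

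$$H(S_i)-\tfrac1{20}d(S_i)\ge\Big(\tfrac1{14}-\tfrac1{20}-(4|J|+1)\epsilon\Big)d(B_i)>0.$$

As $2q\le1/20$, each $S_i$ is dense by (5). We find such a family by testing all stored families. ■

### 4.2 Many Large Eigenvalues

In this case the promise is not needed. We round the spectral embedding with Gaussian vectors and threshold its norms, as in Louis, Raghavendra, Tetali and Vempala [16]. The Hermite expansion in the next lemma follows Frieze and Jerrum [14].

Let $g_1,\dots,g_k$ be independent standard Gaussian vectors. The *label* of a non-zero vector $x$ is the index $i$ that maximizes $|g_i\cdot x|$.

**Lemma 4.4** *There is $A_k\ge0$, with $A_k\ge45$ for $k\ge1000$, such that two vectors whose angle has cosine $\rho$ both receive a given label with probability at least $(1+A_k\rho^2)/k^2$.*

**Proof.** Let $h(x_1,\dots,x_k)$ indicate that $|x_1|$ is the largest. The probability equals $\mathbb E[h(X)h(Y)]$ for $\rho$-correlated standard Gaussian vectors $X,Y\in\mathbb R^k$. In the orthonormal Hermite basis, this is $\sum_\alpha\hat h(\alpha)^2\rho^{|\alpha|}$. Since $h$ is even, only even degrees occur, and all terms are non-negative.

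The constant coefficient is $1/k$. By symmetry, the coefficient of $(x_1^2-1)/\sqrt2$ is $(\mu_k-1)/(k\sqrt2)$, where $\mu_k=\mathbb E\max_iX_i^2$. So we may take $A_k=(\mu_k-1)^2/2$.

For $z=7,9,10,11,12$, the probability that $X_1^2>z$ is at least $0.008$, $0.0026$, $0.0015$, $0.0009$, $0.0005$, respectively. Also,

$$\Pr[\max_iX_i^2>z]\ge1-\exp(-k\Pr[X_1^2>z]).$$

Integrating this tail for $k\ge1000$ gives

$$\mu_k\ge7(0.999)+2(0.925)+0.776+0.593+0.393>10.5.$$

Hence $A_k>45$. ■

**Lemma 4.5** *There is a constant $K$, depending only on $k$, such that if $|J|\ge2K$, then $k$ disjoint dense sets exist and can be found in polynomial time.*

**Proof.** Choose $K$ indices in $J$ whose eigenvalues have the same sign. Let $F(v)\in\mathbb R^K$ list the values of the corresponding eigenfunctions at $v$. Ignore nodes with $F(v)=0$.

Put $a_v=\|F(v)\|^2$ and $m_{uv}=\min\{a_u,a_v\}$. Let $\rho_{uv}$ be the cosine of the angle between $F(u)$ and $F(v)$. Orthonormality gives

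$$\sum_vd(v)a_v=K,\qquad\sum_{u,v}d(u)a_u\,d(v)a_v\,\rho_{uv}^2=K. \tag{7}$$

The choice of eigenvalues gives $\sum_{u,v}w(u,v)\sqrt{a_ua_v}\,|\rho_{uv}|\ge\eta K$. Moreover, $\sum_{u,v}w(u,v)\max\{a_u,a_v\}\le2K$. By the Cauchy–Schwarz inequality,

$$\sum_{u,v}w(u,v)\,m_{uv}\,\rho_{uv}^2\ge\frac{\eta^2K}{2}=0.045K. \tag{8}$$

Fix $i\in[k]$, and let $I_v$ indicate that $F(v)$ has label $i$. Put $S_i(z)=\{v:I_v=1,\ a_v>z\}$ and

$$Z_i=\int_0^\infty\Big(c(S_i(z),S_i(z))-2q\,d(S_i(z))\Big)\,dz=\sum_{u,v}\kappa(u,v)I_uI_v.$$

Here $\kappa(u,v)=w(u,v)m_{uv}$ for $u\ne v$, and $\kappa(v,v)=-2q\,d(v)a_v$. If $Z_i>0$, then some $S_i(z)$ is dense. Sets with different labels are disjoint, so it suffices to make all $Z_i$ positive at once.

*The mean.* Lemma 4.4, inequality (8) and the bound $1+A_k\rho^2\ge(1+A_k)\rho^2$ give

$$\mathbb EZ_i\ge\frac K{k^2}\big(0.045(1+A_k)-2qk\big)\ge\frac K{200k^2}. \tag{9}$$

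The last step uses $0.045\cdot46-2=0.07$ if $k\ge1000$, and $0.045-0.04=0.005$ otherwise.

*The variance.* The covariance of $I_uI_v$ and $I_{u'}I_{v'}$ is a function of four unit vectors, which we may place in $\mathbb R^4$. This function is continuous, because ties between labels have probability zero. It vanishes, by independence, when the four cross cosines $\rho_{uu'},\rho_{uv'},\rho_{vu'},\rho_{vv'}$ vanish.

By compactness, for each $\gamma>0$ there is $\xi=\xi(k,\gamma)>0$ such that the covariance has absolute value at most $\gamma$ whenever all four cross cosines have absolute value at most $\xi$. In every case its absolute value is at most $1$.

The function $\kappa$ is symmetric, and $\sum_v|\kappa(u,v)|\le2d(u)a_u$. By (7), the sum of $|\kappa(u,v)\kappa(u',v')|$ over all quadruples is at most $4K^2$. Over quadruples with $|\rho_{uu'}|>\xi$, it is at most $4K/\xi^2$. The same bound holds for each of the other three cross cosines. Therefore

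$$\operatorname{Var}Z_i\le4\gamma K^2+16K/\xi^2.$$

By (9) and Chebyshev's inequality,

$$\Pr[Z_i\le0]\le(200k^2)^2\Big(4\gamma+\frac{16}{\xi^2K}\Big).$$

Choose $\gamma$ small and then $K$ large, both in terms of $k$ alone, so that this is less than $1/k$. With positive probability, all $Z_i$ are then positive.

*Finding the labels.* The labels are constant on each open cell of the arrangement of hyperplanes $(g_i\pm g_j)\cdot F(v)=0$, for $i<j$. There are $O(k^2n)$ hyperplanes in the fixed dimension $kK$, so the cells can be listed in polynomial time [11]. For each cell and each $i$, test the at most $n$ non-empty sets $S_i(z)$. ■

Figure 1 assembles the algorithm.

```
Community_Partition(G, k)
    Let K be the constant of Lemma 4.5
    Compute J, the indices of eigenvalues of absolute value above 3/10
    If |J| < 2K
        Find k disjoint dense sets by dynamic programming
    Else
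        Find k disjoint dense sets by labeling and thresholding
    Peel each dense set to a q-community
    Extend the communities to a k-partition and return it
```

Figure 1: Partitioning without sources.

**Proof of Theorem 4.1.** Part (a) is Lemma 3.4 with $r=1/k$.

For (b), Lemmas 4.3 and 4.5 provide $k$ disjoint dense sets. Lemma 4.2 finds a $q$-community in each. Lemma 3.2 extends these communities to a partition. Their members still keep at least $q$, and all added nodes keep at least $1/k\ge q$. ■

## 5 Conclusions

Cut clustering gives every non-source a majority of its weight, but it chooses its own sources. Once $k$ sources are prescribed, the best efficient guarantee under a promise $p<1$ is exactly $\tau_k(p)$, unless P = NP. A promise of Web communities yields only $1/k$, which needs no promise at all. For fixed $k\ge1000$, the same number is the exact threshold for the original problem without sources.

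The results have limits. Without sources and for $k<1000$, we have only placed the threshold between $1/(50k)$ and $1/k$. The constant $1000$ is not optimized. Without sources, we also have not determined the threshold for $p>\frac12+\frac1{2k}$. The exponent in the running time of Figure 1 grows rapidly with $k$, so that algorithm establishes tightness and is not a practical method. Finally, our reductions rely on edge weights, and the thresholds for unweighted graphs may differ.

## Appendix

We prove Lemma 3.5. The reduction uses long codes [20] and follows the method of Austrin, Guruswami and Håstad [3], generalized in [5]. The method is to show that every admissible coloring of a long code depends on few coordinates. We reduce from the following problem.

> PROBLEM: **GAP LABEL COVER** with soundness $\epsilon$
>
> INSTANCE: A bipartite graph, a finite label set $L_z$ for each node $z$, and a map $\pi_e:L_z\to L_{z'}$ for each edge $e=(z,z')$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(z))=\ell(z')$.
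>
> QUESTION: Does some labeling satisfy all edges, or does every labeling satisfy at most an $\epsilon$ fraction of them?

For every $\epsilon>0$, this problem is NP-hard with label sets whose size depends only on $\epsilon$ [2, 21].

We need one more result. Let $g$ be a Boolean function on the subsets of a finite set. Its *block sensitivity* is the largest $b$ for which there are a set $X$ and pairwise disjoint sets $Z_1,\dots,Z_b$ with $g(X\triangle Z_i)\ne g(X)$ for all $i$. Nisan [19] proved that $g$ has a decision tree of depth at most $b^4$; see also [10]. Hence $g$ depends on fewer than $2^{b^4}$ elements.

**Proof of Lemma 3.5.** Put $T=2^{(kt)^4}$, and take an instance of GAP LABEL COVER with $\epsilon=1/(2T)$. Besides $s_1$ and $s_2$, create a variable $[z,X]$ for every node $z$ and every $X\subseteq L_z$.

Write $x\equiv y$ for the rule $(x;y,\dots,y)$. It is obeyed if $x$ and $y$ have the same color, and broken otherwise. Include the following rules.

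1. $([z,X];[z,X\triangle Z_1],\dots,[z,X\triangle Z_t])$, for all $z$, all $X\subseteq L_z$, and all pairwise disjoint $Z_1,\dots,Z_t\subseteq L_z$.
2. $[z,\emptyset]\equiv s_1$ and $[z,L_z]\equiv s_2$, for all $z$.
3. $[z',Y]\equiv[z,\pi_e^{-1}(Y)]$, for all edges $e=(z,z')$ and all $Y\subseteq L_{z'}$.

The system has polynomial size.

Suppose a labeling $\ell$ satisfies every edge. Give $[z,X]$ color $2$ if $\ell(z)\in X$, and color $1$ otherwise. Rules of the first kind are obeyed, because $\ell(z)$ lies in at most one $Z_i$. Rules of the other two kinds join variables of equal color.

Conversely, suppose a coloring $\chi$ with $k$ colors breaks no rule. Let $g_z(X)=0$ if $\chi([z,X])=1$, and $g_z(X)=1$ otherwise. By the rules of the second kind, $g_z$ is not constant.

The block sensitivity of $g_z$ is less than $kt$. Otherwise there would be $kt$ disjoint sets $Z_i$ for which $\chi([z,X\triangle Z_i])\ne\chi([z,X])$. Some $t$ of these variables would share a color, and a rule of the first kind would be broken. So $g_z$ depends on at least one and at most $T$ elements of $L_z$. Choose $\ell(z)$ uniformly among them, independently for each $z$.

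Consider an edge $e=(z,z')$ and condition on $\ell(z')=l$. There is a set $Y$ with $g_{z'}(Y)\ne g_{z'}(Y\triangle\{l\})$. The rules of the third kind give

$$g_z(\pi_e^{-1}(Y))\ne g_z\big(\pi_e^{-1}(Y)\triangle\pi_e^{-1}(l)\big).$$

Thus $g_z$ depends on some element of $\pi_e^{-1}(l)$, and $e$ is satisfied with probability at least $1/T$. Some labeling therefore satisfies at least a fraction $1/T>\epsilon$ of the edges. Consequently, if every labeling satisfies at most an $\epsilon$ fraction, then every coloring with $k$ colors breaks a rule. ■
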